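# The attainable gain from smoothing a conditional quantile frontier estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martins-Filho and Yao (2008) smooth the empirical α-frontier estimator and choose the bandwidth to minimize mean squared error integrated over α. Their calculation suggests a proportional gain of order $n^{-1/3}$ for any number $d$ of inputs. We find the order of the largest gain that any estimator can guarantee under this criterion. The input level is fixed, the partial derivatives of the frontier and the joint density are bounded above and away from zero, and the density is Lipschitz in the output. The optimal gain has order $n^{-1/3}$ for $d\le2$, $n^{-1/3}\log n$ for $d=3$, and $n^{-2/(d+3)}$ for $d\ge4$. For estimators that use only the outputs of the comparison units, the answer is the same with $d-2$ in place of $d$. We also obtain the exact asymptotic gain of the best single nonrandom bandwidth. With one input and a continuous density it has order $(n\log n)^{-1/3}$, and every bandwidth of order $n^{-1/3}$ is eventually worse than no smoothing.

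*JEL classification:* C14; D24

*Keywords:* Conditional quantile; Nonparametric frontier; Second order minimax bound

## 1. Introduction

Efficiency analysis compares the output $Y$ of a production unit with what can be obtained from its inputs $X\in\mathbb R^d_+$. The classical benchmark at input level $x$ is the frontier $g(x)$. Its free disposal hull (FDH) estimator is the largest output among the sampled units with $X_i\le x$, which we call the *peers* (Park et al., 2000). Because one observation determines this estimator, partial frontiers have been proposed in its place (Cazals et al., 2002). Aragon et al. (2005) take as benchmark the α-quantile $q_\alpha(x)$ of $Y$ given $X\le x$, and estimate it by the empirical quantile of the peers' outputs.

Martins-Filho and Yao (2008), henceforth MY, apply a kernel to these outputs before taking the quantile. This reduces the variance at second order. They select one bandwidth for all α by minimizing an approximation to

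$$E\int_0^1\{\hat q_\alpha(x)-q_\alpha(x)\}^2\,d\alpha .\tag{1}$$

Their bandwidth, and the implied proportional reduction in (1), have order $n^{-1/3}$ for every $d$.

We ask how large this reduction can be. The answer depends on $d$ because the integral extends to the frontier. If the joint density is positive there, the density of a peer's output behaves like $t^d$ at distance $t$ below $g(x)$ (see Daouia et al., 2010). It varies quickly only because fewer and fewer input vectors can reach the output level. The joint density itself varies slowly, and an estimator that looks at the peers' inputs can exploit this.

Table 1 gives our results under Assumptions A1 and A2 below, for densities that are Lipschitz in the output. Each entry is both an upper and a lower bound.

**Table 1.** Order of the best proportional reduction in (1) relative to the empirical estimator

| Inputs | MY estimator, one bandwidth | Any function of the peers' outputs | Any estimator |
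|---|---|---|---|
| $1$ | $(n\log n)^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $2$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $3$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}\log n$ |
| $4$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/7}$ |
| $5$ | $n^{-1/3}$ | $n^{-1/3}\log n$ | $n^{-1/4}$ |
| $d\ge6$ | $n^{-1/3}$ | $n^{-2/(d+1)}$ | $n^{-2/(d+3)}$ |

*The MY column refers to the best nonrandom bandwidth at a fixed distribution, with a continuous density if $d=1$. The other two columns are gains guaranteed uniformly over the model.*

The closest earlier work is of three kinds. Azzalini (1981), Falk (1984), Sheather and Marron (1990) and Fernandes et al. (2021) compute second order gains for particular smoothed quantile estimators, at orders α that stay away from 0 and 1. Golubev and Levit (1996) obtain second order minimax results for smooth univariate distribution functions. Bobkov and Ledoux (2019) study the empirical estimator under (1), which is an expected squared Wasserstein distance. We know of no earlier second order lower bound for α-frontiers, and of no earlier result in which the order of the gain depends on the number of inputs.

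Our lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with Young's inequality replacing the Cauchy–Schwarz inequality. Our estimators are made monotone by rearrangement, as in Chernozhukov et al. (2010).

Section 2 defines the estimators and the model. Section 3 states the theorems, Section 4 works through an example, and Section 5 concludes. All proofs are in Appendix A.

## 2. Stochastic model and estimators

### 2.1. α-frontier estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$, and fix $x\in(0,1]^d$. Put $p=P(X\le x)$ and let $N$ be the number of peers. Write $F$, $\varphi$ and $Q$ for the distribution function, density and quantile function of $Y$ given $X\le x$, so that $Q(\alpha)=q_\alpha(x)$. Put $S=1-F$.

Let $F_n$ be the empirical distribution function of the peers' outputs. Its inverse $Q_n$ is the estimator of Aragon et al. The estimators defined in this section are set to zero if $N=0$. For any estimator $T=\{T(\alpha):0<\alpha<1\}$, define the risk and the gain by

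$$R_n(T,P)=E\int_0^1\{T(\alpha)-Q(\alpha)\}^2d\alpha,\qquad \Gamma_n(T,P)=n\{R_n(Q_n,P)-R_n(T,P)\}.$$

In our model $nR_n(Q_n,P)$ is bounded above and away from zero for large $n$ (Lemma 3). Hence $\Gamma_n$ has the same order as the proportional reduction in risk.

We call $T$ *output based* if it uses the data only through $N$ and the peers' outputs. This includes every linear combination of their order statistics. It also includes the MY estimator with any kernel and any bandwidth that depends on α and on those outputs.

**The MY estimator.** Let $K$ be a symmetric probability density on $[-1,1]$ with distribution function $\kappa$. Let $T_h$ be the quantile function of

$$G_h(y)=\frac1N\sum_{X_i\le x}\left\{\kappa\Big(\frac{y-Y_i}h\Big)-\kappa\Big(\frac{-y-Y_i}h\Big)\right\},\qquad y\ge0.\tag{2}$$

This equals the MY estimator when all peers' outputs are at least $h$, which their theorems assume. Otherwise (2) reflects the kernel at zero (Schuster, 1985), so that small outputs cause no boundary bias.

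**Two new estimators.** Fix a smoothness index $\beta\ge1$ and $a\in\{0,1\}$. The case $a=1$ is used only with $\beta=1$. Put

$$D=d-2a,\qquad H(t)=(nt^{D})^{-1/(2\beta+1)},\qquad t_*=n^{-1/(D+2\beta+1)},\tag{3}$$

so that $H(t_*)=t_*$.

Let $\mu=\lceil\beta\rceil-1$. Let $w$ be the residual from the projection of $I(z>0)$ on the polynomials of degree at most $\mu$ in $L^2[-1,1]$, with $w=0$ outside $[-1,1]$. For $\beta=1$, $w(z)=\frac12\operatorname{sign}(z)$ on $[-1,1]$.

Let $m$ be the FDH estimator of $g(x)$, and let $\gamma_0>0$, $0<\gamma\le\frac12$ and $L\ge1$ be tuning constants. For an output level $y<m$, put $\tau=m-y$, $h=\gamma H(\tau)$ and

$$B_\tau=\begin{cases}\{u\in[0,x]:\sum_j(x_j-u_j)\le\gamma_0\tau\}&\text{if }a=0,\\ [0,x]&\text{if }a=1.\end{cases}$$

Define

$$U(y)=\frac1N\sum_{i=1}^n I(X_i\in B_\tau)\,w\Big(\frac{Y_i-y}h\Big)\quad\text{if } Lt_*\le\tau\le m/2,\tag{4}$$

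and $U(y)=0$ for all other $y$. Let $\hat G$ be $F_n+U$ truncated to $[0,1]$, and set

$$\hat T_a(\alpha)=\int_0^\infty I\{\hat G(y)<\alpha\}\,dy.$$

Thus $\hat T_1$ is output based and varies the bandwidth with the distance to the frontier. The estimator $\hat T_0$ smooths only peers whose inputs are so close to $x$ that their own frontier lies above the smoothing window.

### 2.2. Assumptions

**Assumption A1.** The support of $P$ is $\{(u,y):u\in[0,1]^d,\ 0\le y\le g(u)\}$. The function $g$ is continuously differentiable, $0\le g\le M$, and $1/M\le\partial g/\partial u_j\le M$ for all $j$.

**Assumption A2.** On its support $P$ has a density $f$ with (a) $1/M\le f\le M$; (b) $|f(u,y)-f(u,y')|\le M|y-y'|$; (c) $|\partial_y^\mu f(u,y)-\partial_y^\mu f(u,y')|\le M|y-y'|^{\beta-\mu}$.

Let $\mathcal P_\beta$ be the set of such laws. For $\beta=1$, (c) repeats (b). The conditions are then uniform versions of the positivity and Lipschitz conditions of MY, together with bounds on the slope of the frontier.

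MY also require continuity of $f$ and differentiability of the joint distribution function. Theorems 1 and 2 remain true if $f$ is required to be infinitely differentiable on its support, with no further bounds on its derivatives.

## 3. Asymptotic characterization of the attainable gain

### 3.1. Minimax bounds

The rates are averages of the local bandwidth in (3). Define

$$\omega_n(D,\beta)=\int_0^1\min\{t,(nt^D)^{-1/(2\beta+1)}\}\,dt\asymp
\begin{cases}n^{-1/(2\beta+1)}&\text{if }D<2\beta+1,\\ n^{-1/(2\beta+1)}\log n&\text{if }D=2\beta+1,\\ n^{-2/(D+2\beta+1)}&\text{if }D>2\beta+1.\end{cases}$$

In Theorems 1 and 2, $M$ is any constant larger than some $M_0(d,\beta,x)$. The tuning constants and $c,C>0$ depend only on $d,\beta,x,M$.

**Theorem 1.** *Let $d\ge1$ and $\beta\ge1$. For suitable tuning constants and all large $n$,*

$$c\,\omega_n(d,\beta)\le\inf_{P\in\mathcal P_\beta}\Gamma_n(\hat T_0,P)\le\sup_T\inf_{P\in\mathcal P_\beta}\Gamma_n(T,P)\le C\,\omega_n(d,\beta),$$

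*where the supremum is over all estimators. The last inequality holds even if the frontier is known to be $g(u)=u_1+\dots+u_d$.*

**Theorem 2.** *Let $d\ge1$ and $\beta=1$. For suitable tuning constants and all large $n$,*

$$c\,\omega_n(d-2,1)\le\inf_{P\in\mathcal P_1}\Gamma_n(\hat T_1,P)\le\sup_{T\text{ output based}}\ \inf_{P\in\mathcal P_1}\Gamma_n(T,P)\le C\,\omega_n(d-2,1).$$

We draw three conclusions. First, Theorem 1 and Lemma 3 give the second order term of the minimax risk. With $V(P)=p^{-1}\int_0^{g(x)}FS/\varphi\,dy$,

$$\sup_T\inf_{P\in\mathcal P_\beta}\{V(P)-nR_n(T,P)\}\asymp\omega_n(d,\beta).$$

Second, under the Lipschitz condition, output based estimators attain the optimal order if and only if $d\le2$. With three or more inputs, no kernel and no bandwidth computed from the peers' outputs can do so.

Third, for $d>2\beta+1$ the integral $\omega_n(d,\beta)$ is dominated by distances $t$ of order $t_*$. These correspond to $1-\alpha\asymp n^{-(d+1)/(d+2\beta+1)}$. The gain then comes from orders close to one, the range in which α-frontiers serve as substitutes for the full frontier.

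### 3.2. Bandwidth selection

We now consider one bandwidth for all α. Put $\sigma_K^2=\int z^2K(z)\,dz$, $c_K=\int\kappa(1-\kappa)$ and $A=c_Kg(x)/p$. In the notation of MY, $c_K=2\sigma_\kappa$. Define

$$J(h)=\begin{cases}\lambda\log(1/h),\quad \lambda=\dfrac{f(x,g(x))}{p\,g'(x)},&\text{if }d=1,\\[2mm] \displaystyle\int_0^{g(x)}\varphi'(y)^2/\varphi(y)\,dy&\text{if }d\ge2.\end{cases}$$

The integral is finite and positive by Lemma 1.

**Theorem 3.** *Fix $P\in\mathcal P_1$. If $d=1$, suppose that $f$ is continuous on its support. Bandwidths are nonrandom.*

*(a) If $h\to0$ and $h\ge n^{-1/2}$, then*

$$\Gamma_n(T_h,P)=\{1+o(1)\}Ah-\{1+o(1)\}\tfrac14\sigma_K^4J(h)\,nh^4.$$

*(b) Let $h_n^\circ=[A/\{\sigma_K^4\,nJ(n^{-1/3})\}]^{1/3}$. Then*

$$\sup_{h>0}\Gamma_n(T_h,P)\sim\Gamma_n(T_{h_n^\circ},P)\sim\tfrac34Ah_n^\circ .$$

*(c) If $d=1$ and $h\asymp n^{-1/3}$, then $n^{1/3}\Gamma_n(T_h,P)\to-\infty$.*

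The bandwidth $h_n^\circ$ differs from that of MY because their bias formula omits a term. The bias of the smoothed distribution function is governed by the derivative of

$$p\varphi(y)=\int_{\{u\le x:\,g(u)\ge y\}}f(u,y)\,du .$$

Their Lemma 1 retains the derivative of the integrand but not the contribution of the moving domain. Near the frontier the retained term is $O(t^d)$, while the omitted one has order $t^{d-1}$. For $d=1$ the omitted term makes $\int\varphi'^2/\varphi$ diverge, which produces the logarithm. For $\hat T_0$ the domain $B_\tau$ does not move within the smoothing window, so this term is absent.

## 4. An analytical illustration

Let $(X,Y)$ be uniform on $\{0\le y\le u\le1\}$ and take $x=1$. Then $F(y)=2y-y^2$, $\lambda=2$ and $V=1/8$. Since $f$ is constant, the leading bias term of MY is zero. In fact

$$EG_h(y)-F(y)=-\sigma_K^2h^2\qquad\text{for }h\le y\le1-h.$$

For the Epanechnikov kernel, $\sigma_K^2=1/5$ and $c_K=9/35$. Theorem 3 gives

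$$h_n^\circ=\Big(\frac{135}{14\,n\log n}\Big)^{1/3},\qquad\sup_h\Gamma_n(T_h,P)\sim\frac{27}{140}\,h_n^\circ .$$

For large $n$, a bandwidth proportional to $n^{-1/3}$ loses to the empirical estimator. The estimator $\hat T_1$ gains at least a multiple of $n^{-1/3}$, and so eventually beats every single nonrandom bandwidth.

## 5. Summary

Under A1 and A2 we have found the order of the largest guaranteed improvement on the empirical α-frontier estimator, for mean squared error integrated over α. For Lipschitz densities, the best single bandwidth yields that order only when there are two inputs. With one input it suffices to let the bandwidth vary with the distance to the frontier. With three or more, the peers' inputs must be used.

Theorems 1 and 2 give orders, not exact constants, and the tuning of our estimators depends on $M$ and $\beta$. We have not studied data driven tuning or finite sample performance.

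## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They depend only on $d,x,\beta,M$ and $K$.

Write $\bar g=g(x)$. For an output level $y$, call $t=\bar g-y$ its *depth*, and put

$$k=nt^{d+1},\qquad s=n^{-1/(d+1)}.$$

Thus $k\ge1$ means $t\ge s$. In both cases of (3), $D+2\beta+1\ge d+1$. Hence $t_*\ge s$, and

$$c\,(nt^{d+1})^{-1/3}\le H(t)/t\le1\qquad\text{for }t_*\le t\le M.\tag{A.1}$$

By A1 and A2, $\bar g\ge c$ and $p\ge c$, so $P(N<np/2)\le e^{-cn}$. This event is negligible for bounded estimators, and truncation to $[0,M]$ never increases the risk. We therefore condition on a value $N\ge np/2$ and average over $N$ at the end. The peers are then independent and identically distributed, and we label them $1,\dots,N$.

We use the following case of Rosenthal's (1970) inequality. If the $\zeta_i$ are independent and identically distributed, $|\zeta_i|\le C$ and $P(\zeta_i\ne0)\le\delta$, then for $r\ge2$

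$$E\Big|\sum_{i\le N}(\zeta_i-E\zeta_i)\Big|^r\le C_r\{(n\delta)^{r/2}+n\delta\}.\tag{A.2}$$

**Lemma 1.** *Under A1 and A2, $\varphi$ is Lipschitz on $[0,\bar g]$, and*

$$\varphi(y)\asymp t^d,\qquad S(y)\asymp t^{d+1},\qquad|\varphi'(y)|\le Ct^{d-1}\ \text{a.e.}$$

*Moreover $|Q(\alpha)-Q(\alpha')|\le C|\alpha-\alpha'|^{1/(d+1)}$. For $0\le y<\bar g$ and $\alpha\in[0,1]$,*

$$\Big|Q(\alpha)-y-\frac{\alpha-F(y)}{\varphi(y)}\Big|\le Ct^{-2d-1}\{\alpha-F(y)\}^2.\tag{A.3}$$

**Proof.** The set $E_y=\{u\in[0,x]:g(u)\ge y\}$ contains a cube of side $ct$ and lies in a cube of side $Ct$, both with upper corner $x$. This gives the orders of $\varphi$ and $S$.

For $y<y'$, the set $E_y\setminus E_{y'}$ meets each line parallel to the first axis in length at most $M(y'-y)$. Its volume is therefore at most $Ct^{d-1}(y'-y)$. With A2(b), this gives $|\varphi(y)-\varphi(y')|\le Ct^{d-1}(y'-y)$.

It follows that $Q'(\alpha)\le C(1-\alpha)^{-d/(d+1)}$, which gives the Hölder bound. Also $Q'$ is locally Lipschitz on $[0,1)$, with $|Q''(\alpha)|\le C(1-\alpha)^{-(2d+1)/(d+1)}$ a.e. If $1-\alpha\ge S(y)/2$, Taylor's formula gives (A.3). Otherwise the left side of (A.3) is at most $Ct$, while $t^{-2d-1}\{\alpha-F(y)\}^2\ge ct$. □

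The next lemma transfers the loss from orders to output levels. Its equality case is a form of the classical expression for the Wasserstein distance through distribution functions (see Bobkov and Ledoux, 2019). For $y\ge0$ and $z\in[0,1]$, put

$$\Lambda_y(z)=2\int_{F(y)}^z\{Q(\alpha)-y\}\,d\alpha\ \ge0 .$$

**Lemma 2.** *(a) Let $G:[0,\infty)\to[0,1]$ be measurable and equal to 1 for large $y$. Put $T_G(\alpha)=\int_0^\infty I\{G(y)<\alpha\}dy$. Then*

$$\int_0^1(T_G-Q)^2d\alpha\le\int_0^\infty\Lambda_y(G(y))\,dy,$$

*with equality if $G$ is nondecreasing.*

*(b) For $0\le y<\bar g$,*

$$\Big|\Lambda_y(z)-\frac{\{z-F(y)\}^2}{\varphi(y)}\Big|\le Ct^{-2d-1}|z-F(y)|^3 .$$

*(c) For $0\le y<\bar g$ and every real $r$,*

$$\Lambda_y(z)\ge2r\{z-F(y)\}-\varphi(y)r^2-C|r|^3(t+|r|)^{d-1}.$$

**Proof.** (a) For given α let

$$A_+=\{y\ge Q(\alpha):G(y)<\alpha\},\qquad A_-=\{0\le y<Q(\alpha):G(y)\ge\alpha\}.$$

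Then $T_G(\alpha)-Q(\alpha)=|A_+|-|A_-|$. Since $y<Q(\alpha)$ is equivalent to $F(y)<\alpha$, Fubini's theorem gives

$$\int_0^\infty\Lambda_y(G(y))\,dy=\int_0^1 2\int_{A_+\cup A_-}|y-Q(\alpha)|\,dy\,d\alpha .$$

Now $2\int_{A_\pm}|y-Q(\alpha)|dy\ge|A_\pm|^2$, which proves the inequality. If $G$ is nondecreasing, one of the two sets is null and the other is an interval with an endpoint at $Q(\alpha)$. This gives equality.

(b) Integrate (A.3).

(c) The function $z\mapsto\int_{F(y)}^z\{Q(\alpha)-y-r\}d\alpha$ is smallest at $z=F(y+r)$. Its value there is

$$-\int_0^r(r-v)\varphi(y+v)\,dv\ge-\frac{r^2}2\sup_{|v|\le|r|}\varphi(y+v).$$

By Lemma 1, and because $\varphi=0$ outside $[0,\bar g]$, the supremum is at most $\varphi(y)+C|r|(t+|r|)^{d-1}$. □

**Lemma 3.** *Conditionally on $N\ge np/2$,*

$$E\Lambda_y(F_n(y))=\frac{F(y)S(y)}{N\varphi(y)}+O\Big(\frac tn k^{-1/2}\Big)\quad\text{if }s\le t\le\bar g,$$

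*and $E\Lambda_y(F_n(y))\le Cs/n$ if $0\le t\le s$. Unconditionally, $nR_n(Q_n,P)=V(P)+o(\omega_n(d,\beta))$ uniformly on $\mathcal P_\beta$, and $V(P)\asymp1$.*

**Proof.** Put $\xi=F_n(y)-F(y)$. For $t\ge s$, (A.2) gives $E|\xi|^3\le Ck^{3/2}n^{-3}$. Apply Lemma 2(b), noting that

$$t^{-2d-1}k^{3/2}n^{-3}=(t/n)k^{-1/2}.$$

For $t\le s$, use $\Lambda_y(F_n(y))\le C|\xi|^{1+1/(d+1)}$ and $E\xi^2\le Cn^{-2}$. For $t<0$, $\Lambda_y(F_n(y))=0$.

Integrating over $y$ and averaging over $N$ gives $nR_n(Q_n,P)=V(P)+O(n^{-1/2}\log n+s^2)$. The remainder is $o(\omega_n(d,\beta))$. Finally, $V\asymp1$ by Lemma 1. □

### Proof of Theorems 1 and 2: the gain of $\hat T_a$

Take $\gamma_0=1/(2M)$. Until the last step, constants do not depend on $\gamma$ or $L$.

*Step 1: conditioning on the FDH estimator.* Put $W=1+NS(m)$. Since $S(m)$ is the minimum of $N$ independent uniform variables, $EW^r\le C_r$ for every $r>0$, and $P(W\le3)\ge\frac12$. Outside an event of probability at most $e^{-cn}$, we have $F(m)\ge\frac12$ and $m\ge\bar g/2$.

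Condition on such a value of $m$, and write $E_m$ for the conditional expectation. The other $N-1$ peers are independent with law $P(\cdot\mid X\le x,Y\le m)$.

Fix $y$ with $Lt_*\le\tau\le m/2$. By (A.1), $h\le\gamma\tau\le\tau/2$. Hence $[y-h,y+h]\subset[0,m)$, and the peer with output $m$ does not contribute to (4). Lemma 1 gives $t-\tau=\bar g-m\le CsW$. Since $\tau\ge Ls$,

$$\tau\le t\le CW\tau,\qquad k\ge L.\tag{A.4}$$

*Step 2: one summand.* Let $\varphi_B(v)=p^{-1}\int_{B_\tau}f(u,v)\,du$. If $a=1$, then $\varphi_B=\varphi$. If $a=0$, then $B_\tau$ has volume of order $\tau^d$, and $g(u)\ge\bar g-\tau/2\ge y+h$ on $B_\tau$. In that case A2 applies throughout $B_\tau\times[y-h,y+h]$.

In both cases $\varphi_B(y)\ge c\tau^d$, and on $[y-h,y+h]$ the function $\varphi_B$ has Lipschitz constant at most $Ct^{d-1}$. On the same interval it is within $Ct^{d-a}h^\beta$ of a polynomial of degree at most $\mu$.

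Let $\zeta=I(X\in B_\tau)w((Y-y)/h)$ for one of the other peers. The function $w$ is orthogonal to these polynomials, and $\int w^2=\int_0^1w=-\int_{-1}^0w>0$. Therefore

$$|E_m\zeta|\le Ch^{\beta+1}t^{d-a}\le Ch^2t^{d-1},$$

$$E_m\{\zeta^2+2\zeta I(Y\le y)\}\le-ch\tau^d+Ch^2t^{d-1}.$$

Since $nh^{2\beta+1}\tau^D=\gamma^{2\beta+1}\le\gamma$, (A.4) also gives

$$(E_m\zeta)^2\le Ch^{2\beta+2}t^{d+D}\le CW^C\gamma\,ht^d/n.\tag{A.5}$$

*Step 3: the change in loss at level $y$.* Put $\xi=F_n(y)-F(y)$ and $U=U(y)$. Then

$$|E_m\xi|=F(y)\Big|\frac{N-1}{NF(m)}-1\Big|\le\frac{CW}n .$$

Using Step 2 and $h/t\le\gamma$,

$$\begin{aligned}E_m(2\xi U+U^2)&=\frac{N-1}{N^2}\big[\operatorname{Var}_m\zeta+2\operatorname{Cov}_m\{\zeta,I(Y\le y)\}\big]+2E_m\xi\,E_mU+(E_mU)^2\\&\le\frac hn\big(-c\tau^d+CW^C\gamma t^d\big).\end{aligned}$$

By (A.2), (A.5) and the bound on $E_m\xi$, we have $E_m(|\xi|^3+|U|^3)\le CW^Ck^{3/2}n^{-3}$. By (A.1) at $\tau$ and (A.4),

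$$t^{-2d-1}E_m(|\xi|^3+|U|^3)\le CW^C\frac tnk^{-1/2}\le CW^C\frac hn\gamma^{-1}L^{-1/6}.$$

Truncation ensures $|\hat G(y)-F(y)|\le|\xi+U|$. Lemma 2(b) therefore yields

$$E_m\{\Lambda_y(F_n(y))-\Lambda_y(\hat G(y))\}\ge\frac{\gamma H(\tau)}n\Big\{cW^{-d}-CW^C(\gamma+\gamma^{-1}L^{-1/6})\Big\}.$$

*Step 4: integration.* At all other levels $\hat G=F_n$. Put $\Omega(z)=\int_{Lt_*}^zH(\tau)\,d\tau$. Integrating over $y$, averaging over $m$ and $N$, and applying Lemma 2(a), we obtain

$$\Gamma_n(\hat T_a,P)\ge\gamma\big\{c\,\Omega(\bar g/4)-C(\gamma+\gamma^{-1}L^{-1/6})\,\Omega(M)\big\}-Cne^{-cn}.$$

Once $Lt_*\le\bar g/8$, we have $\Omega(M)\le C\Omega(\bar g/4)$. Choose $\gamma$ small and then $L$ large, so that the braces are at least $c\,\Omega(\bar g/4)/2$. For fixed $L$, $\Omega(\bar g/4)\asymp\omega_n(D,\beta)$. □

### Proof of Theorems 1 and 2: the limit on the gain

Take $a=0$ for Theorem 1 and $a=1$ for Theorem 2. We construct a prior on $\mathcal P_\beta$ under which every permitted estimator has average gain at most $C\omega_n(D,\beta)$.

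*Step 1: perturbations.* Let $g(u)=\sum_ju_j$. Let $f_0=2/d$ be the uniform density on the corresponding support, and $\varphi_0$ the implied density of a peer's output.

Put $t_0=t_*$, $h_j=H(t_j)$ and $t_{j+1}=t_j+h_j$. By (A.1), $t_{j+1}\le2t_j$. For each $j$ with $t_{j+1}\le\bar g$, let $I_j$ be the cell of output levels with depth in $[t_j,t_{j+1})$.

Fix an infinitely differentiable nondecreasing function that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has derivative at most 2. Let $\eta_j(y)$ be its affine rescaling that is 0 below $I_j$ and 1 above $I_j$. Define

$$\psi_\theta=\sum_j\theta_j\eta_j,\qquad|\theta_j|\le\rho_j=\frac{h_j^\beta}{8t_j^a},\qquad\varphi_\theta=\frac{\varphi_0e^{\psi_\theta}}{\mathcal Z_\theta},$$

where $\mathcal Z_\theta=\int\varphi_0e^{\psi_\theta}$. By (3),

$$\rho_j\le Ch_j/t_j,\qquad\rho_j^{-2}=64\,nh_jt_j^d.\tag{A.6}$$

The sum $\sum_j\rho_j^2$ is bounded by a constant depending only on $d$ and $\beta$. For $a=0$ this follows from $\sum h_j\le d$. For $a=1$ the sum is at most a multiple of $\int_s^\infty(nt^{d+1})^{-1/3}dt/t=3/(d+1)$. Fix a constant $A_0\ge1$ with $A_0^2\ge8\sum_j\rho_j^2$ for all $n$, and restrict θ by $\|\psi_\theta\|_\infty\le A_0$.

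*Step 2: realization in the model.* Keep the density $f_0$ at inputs outside $[0,x]$.

If $a=0$, use the density $f_0e^{\psi_\theta(y)}/\mathcal Z_\theta$ at inputs in $[0,x]$. For $1\le i\le\mu+1$, the $i$th derivative of $\psi_\theta$ is $O(h_j^{\beta-i})$ on $I_j$ and vanishes at the ends of $I_j$. Hence $\psi_\theta$ and $e^{\psi_\theta}$ have bounded Hölder norms of order $\beta$.

If $a=1$, put $x_{\min}=\min_ix_i$ and write $\psi_\theta=\psi_1+\psi_2$, where $\psi_1$ collects the terms with $t_{j+1}\le x_{\min}$. Both parts are bounded by $2A_0$, and $\psi_2$ has a bounded derivative. The function $\chi(t)=\psi_1(\bar g-t)$ vanishes for $t\ge x_{\min}$ and satisfies $|t\chi'(t)|\le\frac12$. Put

$$\nu(t)=e^{\chi(t)}\{1+t\chi'(t)/d\},$$

and use the density $f_0\,\nu(\bar g-g(u))\,e^{\psi_2(y)}/\mathcal Z_\theta$ at inputs in $[0,x]$. For $t\le x_{\min}$, the set $E_y$ of Lemma 1 is a simplex of volume $t^d/d!$, so

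$$\int_{E_y}\nu(\bar g-g(u))\,du=\int_0^t\nu(v)\frac{v^{d-1}}{(d-1)!}\,dv=e^{\chi(t)}|E_y|.$$

The equality of the first and last expressions extends to $t>x_{\min}$, where $\nu=1$ and $\chi=0$.

In both cases $p$ does not depend on θ, and the peers' outputs have density $\varphi_\theta$. The resulting law $P_\theta$ belongs to $\mathcal P_\beta$ if $M\ge M_0(d,\beta,x)$.

Given $N$ and the peers' outputs, the law of a permitted estimator does not depend on θ. For $a=0$ this holds because these data are sufficient for θ. For $a=1$ it holds because the estimator is output based.

Truncation to $[0,M]$ and increasing rearrangement in α do not increase the $L^2$ distance to the increasing function $Q$. We may thus assume that $T=T_G$ for a data dependent distribution function $G$. Lemma 2(a) then holds with equality.

*Step 3: the prior.* With $\ell=d+2$, let

$$\pi(\theta)\propto\Big(1-\frac{\|\psi_\theta\|_\infty}{A_0}\Big)_+^\ell\ \prod_j\Big(1-\frac{\theta_j^2}{\rho_j^2}\Big)_+^\ell .$$

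Under the normalized product alone, the $\theta_j$ are independent with mean zero. Also $\|\psi_\theta\|_\infty=\max_i|\sum_{j\ge i}\theta_j|$. By Kolmogorov's maximal inequality, this exceeds $A_0/2$ with probability at most $\frac12$. The first factor therefore has mean at least $2^{-\ell-1}$ under the product law.

Since $\|\psi_\theta\|_\infty$ is 1-Lipschitz in $\theta_j$, almost everywhere on $\{\pi>0\}$

$$|\partial_j\log\pi|\le\frac{\ell}{A_0-\|\psi_\theta\|_\infty}+\frac{2\ell}{\rho_j(1-\theta_j^2/\rho_j^2)} .$$

The $\ell$th powers of the denominators cancel against factors of π. Hence

$$E_\pi|\partial_j\log\pi|^\ell\le C\rho_j^{-\ell}.\tag{A.7}$$

*Step 4: the Bayes risk at one level.* Now $E$ averages over θ and the data, given $N$. The quantities $F,S,\varphi$ and $\Lambda_y$ refer to $P_\theta$ at the level $y$. Fix $y\in I_j$ and write $h=h_j$.

The function $\eta_j(Y)$ differs from $I(Y>y)$ with probability $O(ht^d)$. Consequently

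$$\partial_jF=\operatorname{Cov}_\theta\{I(Y\le y),\eta_j(Y)\}=-FS+O(ht^d),\qquad\operatorname{Var}_\theta\eta_j(Y)=FS+O(ht^d).$$

The logarithmic derivative in $\theta_j$ of the joint density of θ and the outputs is

$$\Sigma=\sum_{i\le N}\{\eta_j(Y_i)-E_\theta\eta_j(Y)\}+\partial_j\log\pi .$$

Let $\varphi^\circ$ be $\varphi_\theta(y)$ with $\theta_j$ replaced by zero. It does not depend on $\theta_j$, and $\varphi/\varphi^\circ=1+O(h/t)$ by (A.6). We apply Lemma 2(c) with $z=G(y)$ and

$$r=-\Sigma/(N\varphi^\circ).$$

The joint density is Lipschitz and compactly supported in $\theta_j$. Integration by parts in $\theta_j$, together with $FS/\varphi\le Ct$, gives

$$E[r\{G(y)-F\}]=-E\frac{\partial_jF}{N\varphi^\circ}=E\frac{FS}{N\varphi}+O\Big(\frac hn\Big).$$

Next, $E(\Sigma^2\mid\theta)=N\operatorname{Var}_\theta\eta_j(Y)+(\partial_j\log\pi)^2$. By (A.6) and (A.7),

$$E(\varphi r^2)=E\frac{FS}{N\varphi}+O\Big(\frac hn\Big)+O\Big(\frac{\rho_j^{-2}}{n^2t^d}\Big)=E\frac{FS}{N\varphi}+O\Big(\frac hn\Big).$$

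Finally, $k\ge1$ and $\rho_j^{-2}\le Ck$. Thus (A.2) and (A.7) give $\|\Sigma\|_\ell\le C\sqrt k$, and so $\|r\|_\ell\le Ctk^{-1/2}$. By (A.1),

$$E\{|r|^3(t+|r|)^{d-1}\}\le Ct^{d+2}k^{-3/2}=C\frac tnk^{-1/2}\le C\frac hn .$$

Lemma 2(c) now yields $E\Lambda_y(G(y))\ge E\{FS/(N\varphi)\}-Ch/n$. Comparing with Lemma 3,

$$E\{\Lambda_y(F_n(y))-\Lambda_y(G(y))\}\le Ch_j/n\qquad\text{for }y\in I_j .$$

*Step 5: summation.* The cells contribute at most $C\sum_jh_j^2/n\le C\omega_n(D,\beta)/n$ to the average reduction in risk. Outside the cells we use $\Lambda_y(G(y))\ge0$ and Lemma 3.

- Depths in $[0,t_*]$ contribute at most $Ct_*^2/n$.
- The remaining interval next to $y=0$ has length $O(n^{-1/(2\beta+1)})$ and contributes at most $C/n$ per unit length.
- Above $\bar g$, $\Lambda_y(F_n(y))=0$.

Each contribution is $O(\omega_n(D,\beta)/n)$. Neither the prior nor the constants depend on $N$, and the law of $N$ does not depend on θ. Hence

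$$\int\Gamma_n(T,P_\theta)\,\pi(\theta)\,d\theta\le C\omega_n(D,\beta),$$

and some $P_\theta$ satisfies the stated bound.

The density of $P_\theta$ is infinitely differentiable except across the boundary of $[0,x]$. Its two formulas can be joined smoothly over an arbitrarily thin layer of inputs outside $[0,x]$, and the result renormalized. This leaves $Q$ unchanged and alters the risk of a bounded estimator arbitrarily little. That proves the last claim of Section 2.2. □

### Proof of Theorem 3

Let $h\to0$. Put $t_1=\max(s,2h)$, $\xi=F_n(y)-F(y)$ and $U=G_h(y)-F_n(y)$.

Let $Z$ have density $K$, and put $\kappa_y(v)=P(|v+hZ|\le y)$. Then $G_h(y)=N^{-1}\sum_i\kappa_y(Y_i)$, and

$$|U|\le N^{-1}\sum_iI(|Y_i-y|\le h).\tag{A.8}$$

By Lemma 2(a), the reduction in risk is $\int_0^\infty\Delta(y)\,dy$, where

$$\Delta(y)=E\{\Lambda_y(F_n(y))-\Lambda_y(G_h(y))\}=-2E\int_{F_n(y)}^{G_h(y)}\{Q(\alpha)-y\}\,d\alpha .$$

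*Step 1: levels with $t\le t_1$.* If $t<-h$, then $\Delta(y)=0$. Otherwise let $N_1$ count the peers with depth at most $2t_1$. Both $1-F_n(y)$ and $1-G_h(y)$ are at most $N_1/N$. On the range of integration, therefore,

$$|Q(\alpha)-y|\le t_1+C(N_1/N)^{1/(d+1)}.$$

Given any one $Y_i$, the mean of $N_1/N$ is at most $Ct_1^{d+1}$. By (A.8) and Jensen's inequality, $|\Delta(y)|\le Cht_1^{d+1}$. These levels contribute $O(ht_1^{d+2})=O(hs/n+h^{d+3})$.

*Step 2: levels with $t>t_1$.* By (A.3),

$$\Delta(y)=-\frac{E(2\xi U+U^2)}{\varphi(y)}+O\big(t^{-2d-1}E\{|U|\xi^2+|U|^3\}\big).$$

Let $\tilde F$ be the odd extension of $F$. Its derivative $\varphi(|\cdot|)$ is Lipschitz, and by the symmetry of $K$

$$b(y):=EU=E\tilde F(y-hZ)-\tilde F(y)=O(h^2t^{d-1}).$$

We have $E(2\xi U+U^2)=b^2+\operatorname{Var}G_h(y)-\operatorname{Var}F_n(y)$, and

$$N\{\operatorname{Var}G_h(y)-\operatorname{Var}F_n(y)\}=-E[\kappa_y(Y)\{1-\kappa_y(Y)\}]+O(|b|).$$

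The right side equals $-c_Kh\varphi(y)+O(h^2t^{d-1})$ for $y\ge h$. It is $O(h)$ for $y<h$.

For the remainder, (A.8) and conditioning on one $Y_i$ give $E|U|\xi^2\le Cht^dk/n^2$. The Cauchy–Schwarz inequality and (A.2) give the alternative bound

$$E|U|\xi^2\le C\{|b|+(ht^d/n)^{1/2}\}k/n^2.$$

Also, by (A.2), $E|U|^3\le C|b|^3+Cht^d\sqrt k/n^2$. Combining these bounds,

$$\Delta(y)=\frac{c_Kh}N-\frac{b(y)^2}{\varphi(y)}+O\Big(\frac hn\,\varepsilon_n(y)+h^6t^{d-4}\Big),$$

where

$$\varepsilon_n(y)=h/t+k^{-1/2}+\min\{1,(nht^d)^{-1/2}\}+I(y<h).$$

The function $\varepsilon_n$ is bounded on $\{t>t_1\}$. If $nh\to\infty$, it tends to zero at each $y\in(0,\bar g)$. Integrating over $y$ and averaging over $N$, we obtain

$$\Gamma_n(T_h,P)=Ah-n\int_0^{\bar g-t_1}\frac{b^2}\varphi\,dy+o(h)+O\big(nh^{\min(d+3,5)}\big).\tag{A.9}$$

Without the condition $nh\to\infty$, (A.9) holds with $O(h+ne^{-cn})$ in place of $o(h)$.

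*Step 3: the integrated bias.* At almost every $y$, $b(y)/h^2\to\frac12\sigma_K^2\varphi'(y)$. Moreover $b^2/(h^4\varphi)\le Ct^{d-2}$ for $t>t_1$. For $d\ge2$, dominated convergence shows that the integral in (A.9) is $\{1+o(1)\}\frac14\sigma_K^4h^4J(h)$.

For $d=1$, we have $p\varphi(y)=\int_{g^{-1}(y)}^xf(u,y)\,du$ near $\bar g$. By A2(b) and the continuity of $f$ and $g'$, $\varphi'(y)\to-\lambda$ and $\varphi(y)\sim\lambda t$ as $t\to0$. Hence

$$b(y)^2/\varphi(y)\sim\tfrac14\sigma_K^4\lambda h^4/t\qquad\text{as }t\to0,$$

uniformly over $h\le t/2$. If $h\ge n^{-1/2}$, then $t_1=2h$, and the integral is $\{1+o(1)\}\frac14\sigma_K^4\lambda h^4\log(1/h)$.

In both cases the last term of (A.9) is $o(nh^4J(h))$. This proves (a), and (c) follows.

*Step 4: the best bandwidth.* For $h<n^{-1/2}$, the version of (A.9) with an $O(h+ne^{-cn})$ remainder gives $\Gamma_n\le Cn^{-1/2}=o(h_n^\circ)$.

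For $h>n^{-1/(d+4)}$, note that $Q\le\bar g$. With $Y$ a peer's output,

$$R_n(T_h,P)\ge P(N\ge1)\,E(|Y+hZ|-\bar g)_+^2\ge c\min(h,1)^{d+3}.$$

This is of larger order than $1/n$, so $\Gamma_n<0$ for large $n$.

Between these limits, (a) holds along every sequence of bandwidths and hence uniformly. It shows that the gain is negative for $h>Cn^{-1/3}$, with $C$ large enough for the given $P$. It also shows that the gain is at most $o(h_n^\circ)$ for $h<n^{-1/3}/\log n$.

On the remaining range, $J(h)\sim J(n^{-1/3})$. The function $Ah-\frac14\sigma_K^4J(n^{-1/3})nh^4$ attains its maximum $\frac34Ah_n^\circ$ at $h_n^\circ$. This proves (b). □
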